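\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypara}[1]{\smallskip\noindent{\bf #1}\hspace{0.1in}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{The Minimax Rate of Federated Learning with Energy Harvesting Clients under Every Participation Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When federated learning runs on harvested energy, the number $n_t$ of active clients changes from round to round. For smooth non-convex losses, Shen, Yang and Xu proved an $O((n_{\min}T)^{-1/2})$ bound on the squared gradient norm after $T$ rounds. Under their assumptions on the losses, and allowing three gradient evaluations per sample, we determine the best achievable error up to universal constants, for every sequence $n_1,\dots,n_T\ge0$ and every number $K$ of local steps. For a fixed client population it decays as $(K\sum_t n_t)^{-2/3}$. In general it depends on the order of the rounds, and reordering them can change it by a factor polynomial in $T$. The upper bound is attained by an online algorithm that estimates second differences of the gradient at dyadic scales. The lower bound holds for all randomized algorithms. As a consequence, we find the optimal rate for the joint design of scheduling and learning under Bernoulli energy arrivals.
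\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on many devices that keep their own data. Some of these devices are powered only by energy harvesting (EH), and can join a learning round only when their batteries allow it \cite{guler,shen,zhang}. The server must then work with a varying number of clients, and sometimes with none.

The difficulty is to say how much learning an irregular schedule supports. Shen, Yang and Xu \cite{shen} formulated this question in their energy harvesting federated learning (EHFL) framework. They showed that parallel and local stochastic gradient descent (SGD), with stepsizes proportional to $\sqrt{n_t}$, converge at rate $O((n_{\min}T)^{-1/2})$. This guarantee is set by the worst round. Tyurin \cite{tyurin} later obtained tight time complexities for arbitrarily varying workers when only the average loss is smooth. In that class the exponent $1/2$ cannot be improved.

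The EHFL framework assumes that each sample loss is smooth. This permits variance reduction and the exponent $2/3$ \cite{sarah,spider}. Sequential lower bounds are known under mean-squared smoothness \cite{arjevani} and, for finite sums, under individual smoothness \cite{peng}. For a constant number of clients, variance-reduced local methods appear in \cite{murata,patel}; the upper and lower bounds of \cite{patel} differ by a factor $\sqrt K$ in one term. For unequal or varying workers, the closest result is Rennala MVR \cite{mvr}. Its upper and lower bounds do not match in general, and its authors leave that gap open.

In this paper we give matching bounds for every schedule in the round-based model, with no logarithmic factors and no restriction on the parameters. The rate is an explicit maximum over partitions of the rounds into intervals. Theorem~\ref{thm:up} attains it without knowledge of future participation, and Theorem~\ref{thm:low} shows that no algorithm does better. We then apply the result to EH scheduling. We also give a schedule on which it improves polynomially on the guarantees of both \cite{shen} and \cite{mvr}.

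\section{The EHFL Framework}

\mypara{Federated learning model.}
The objective is $f(x)=\E_{\xi\sim\mathcal D}\,l(x;\xi)$ for $x\in\mathbb R^d$. This includes empirical risk minimization, where $\mathcal D$ is uniform on a dataset. As in the theorems of \cite{shen}, the data are IID: every client draws independent samples from $\mathcal D$. The initial model $x_0$ satisfies $f(x_0)-\inf f\le\Delta$, where $\Delta>0$.

A \emph{schedule} is a sequence $\nb=(n_1,\dots,n_T)$ of nonnegative integers. We write $N=\sum_t n_t$ and $n_{\max}=\max_t n_t$. In round $t$, each of $n_t$ clients receives a message from the server, performs up to $K$ sequential \emph{local steps}, and reports back. In a local step, the client takes one sample $\xi$, either fresh or previously used, and obtains $l(\cdot;\xi)$ and $\nabla l(\cdot;\xi)$ at up to three points. This is the only access to the losses. Clients do not communicate within a round. Messages, computation and randomization are unrestricted. After round $T$ the server outputs $\hat x$, and the error is $\E\norm{\nabla f(\hat x)}^2$.

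\mypara{Energy harvesting model.}
Following \cite{shen}, client $i\in\{1,\dots,M\}$ harvests $H_i(t)\sim\mathrm{Bernoulli}(\lambda_i)$ energy units in round $t$. The arrivals are independent of each other and of the samples. Participation costs one unit. If $\mathcal N_t$ is the active set, the battery level obeys
\[
E_i(t+1)=\min\{E_i(t)-\mathbf 1\{i\in\mathcal N_t\}+H_i(t),\,E_{\max}\},
\qquad E_i(t)\ge \mathbf 1\{i\in\mathcal N_t\}.
\]
We take $E_{\max}\ge1$ and $E_i(1)=H_i(0)$, and put $\Lambda=\sum_i\lambda_i$. This model is used only in Section~\ref{sec:sched}. The two theorems apply to any schedule.

\section{Convergence analysis for EHFL}

We first define the rate and give an algorithm that attains it. The parallel case $K=1$ and the local case $K>1$ are treated together. We then state the lower bound and draw the consequences for scheduling. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

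\subsection{Parallel and local updates: upper bound}

\subsubsection{Assumptions}

\begin{Assumption}\label{as:smooth}
For some $L>0$ and all $x,y,\xi$, $\norm{\nabla l(x;\xi)-\nabla l(y;\xi)}\le L\norm{x-y}$.
\end{Assumption}

\begin{Assumption}\label{as:var}
For all $x$, $\E_\xi\nabla l(x;\xi)=\nabla f(x)$ and $\E_\xi\norm{\nabla l(x;\xi)-\nabla f(x)}^2\le\sigma^2$.
\end{Assumption}

The \emph{minimax error} $\Ec(\nb)$ is the infimum over algorithms of the worst-case error on such problems, over all dimensions $d$.

\subsubsection{Algorithm}

The inputs are $L,\Delta,\sigma,K$ and a target $\epsilon>0$. Since $\norm{\nabla f(x_0)}^2\le2L\Delta$, the algorithm returns $x_0$ at once if $\epsilon\ge2L\Delta$. Otherwise let $S=\max\{1,\lceil26\sigma^2/\epsilon\rceil\}$. There are two modes.
\begin{itemize}
\item \emph{Single-client mode}, if $K\ge2S-1$: set $k=S$ and $Q=1$.
\item \emph{Pooled mode}, if $K\le2S-2$: set $k=K$, and let $Q$ be the least number in $\{1,2,4,\dots\}$ with $KQ^2\ge S$.
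\end{itemize}
In both modes $kQ^2\ge S$. Put
\[
\eta=\frac1{40L\sqrt k},\qquad R=\left\lceil\frac{160L\Delta}{\sqrt k\,\epsilon}\right\rceil .
\]

\mypara{Moves.}
The model advances in $R$ moves, indexed by $r=0,\dots,R-1$. In move $r$, one client receives $y_{r,0}=x_r$ and a gradient estimate $v_{r,0}=g_r$. With fresh samples it iterates
\begin{equation}\label{eq:move}
y_{r,s+1}=y_{r,s}-\eta v_{r,s},\qquad
v_{r,s+1}=v_{r,s}+\nabla l(y_{r,s+1};\xi_{r,s})-\nabla l(y_{r,s};\xi_{r,s}),
\end{equation}
and returns $x_{r+1}=y_{r,k}$. This takes $k-1$ local steps. The final output is $\hat x=y_{r,s}$, with $(r,s)$ uniform on $\{0,\dots,R-1\}\times\{0,\dots,k-1\}$.

\mypara{Jobs.}
Throughout, $q$ denotes a number in $\{1,2,4,\dots\}$. For a vector sequence $(G_r)_{r\in\mathbb Z}$, define the second differences
\[
\delta_{q,p}G=G_{pq}-2G_{(p-1)q}+G_{(p-2)q}.
\]
Set $x_r=x_0$ for $r<0$, and consider $G_r=\nabla l(x_r;\xi)$. For $q\le Q$ and $p\ge1$, \emph{job} $(q,p)$ computes an average over $kq^2$ fresh samples. It averages $\delta_{q,p}G$ if $q<Q$, and $G_{pQ}$ if $q=Q$. The job consists of $q^2$ \emph{tasks} of $k$ samples each. Its \emph{release index} is $pq$ and its \emph{deadline} is $(p+1)q-1$. The initial job $(Q,0)$ averages $G_0$ using $Q^2$ tasks, and has release index and deadline $0$.

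\mypara{Gradient estimates.}
Given $r\ge0$, let $i_q=\lfloor(r+1)/q\rfloor$, $e_q=2\lfloor i_q/2\rfloor$ and $\theta=r/Q-i_Q+1$. Appendix~\ref{app:up} shows that every sequence satisfies
\begin{equation}\label{eq:id}
\begin{split}
G_r={}&(1+\theta)G_{(i_Q-1)Q}-\theta G_{(i_Q-2)Q}\\
&+\sum_{q<Q}\Big[\frac{r/q-e_q+2}{2}\,\delta_{q,e_q-2}G+\sum_{p=e_q-1}^{i_q-1}(r/q-p+1)\,\delta_{q,p}G\Big].
\end{split}
\end{equation}
The estimate $g_r$ is the right side with job results substituted. We replace $G_{pQ}$ by the result of job $(Q,\max\{p,0\})$. We replace $\delta_{q,p}G$ by the result of job $(q,p)$ if $p\ge1$, and by $0$ otherwise. Only jobs with deadline at most $r$ occur.

\mypara{Assignment of clients.}
In single-client mode, $g_r$ is the result of job $(1,r)$. This job and move $r$ together take $2S-1$ local steps. In each nonempty round, one client performs $\lfloor K/(2S-1)\rfloor$ such pairs.

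In pooled mode, suppose $r$ moves are complete when a round starts. If all jobs with deadline at most $r$ are finished and the round is nonempty, one client performs move $r$. Every other active client takes one outstanding task from a job with release index at most $r$, as long as such tasks remain. Tasks are assigned in order of earliest deadline.

\subsubsection{Main result}

For an interval of rounds, define
\[
\nu([a,b])=n_a+\dots+n_{b-1}+\min\{n_b,1\},\qquad \nu(\emptyset)=0 .
\]
The last round counts at most once, because its clients cannot see each other's work. A \emph{partition} $\pi$ splits $\{1,\dots,T\}$ into consecutive intervals $I_0,I_1,I_2,\dots$, where $I_0$ may be empty or may contain every round. Set
\[
A_\pi=1+\sum_{j\ge1}\sqrt{K\nu(I_j)},\qquad B_\pi=1+\sum_{j\ge1}K\nu(I_j),
\]
and
\begin{equation}\label{eq:rate}
\Rc(\nb)=\max_\pi\ \min\left\{\frac{\sigma^2}{K\nu(I_0)},\ \ \frac{L\Delta}{A_\pi},\ \ \frac{L\Delta}{B_\pi}+\Big(\frac{L\Delta\sigma}{B_\pi}\Big)^{2/3}\right\}.
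\end{equation}
The first entry is read as $+\infty$ when $\nu(I_0)=0$. Note that $0<\Rc(\nb)\le L\Delta$. All proofs are in the appendices.

\begin{Theorem}\label{thm:up}
Under Assumptions~\ref{as:smooth} and \ref{as:var}, the algorithm finishes within $T$ rounds on every schedule with $650\,\Rc(\nb)\le\epsilon$, and its output satisfies $\E\norm{\nabla f(\hat x)}^2\le\epsilon$. In particular,
\[
\Ec(\nb)\le650\,\Rc(\nb).
\]
\end{Theorem}

\begin{Remark}
Recursion \eqref{eq:move} is that of SARAH and SPIDER \cite{sarah,spider}, and running it on one client follows \cite{murata,patel}. Nested and tree-based estimators built from first differences appear in \cite{snvrg,asi}. The assignment rule is the classical earliest-deadline rule \cite{liu}. The new ingredient is the delayed expansion \eqref{eq:id}. The delays let large jobs wait for rounds with many clients. The use of second differences makes the variances summable over all scales (Lemma~\ref{lem:square}). Bounding each scale separately would lose a factor $\log Q$ in the variance.
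\end{Remark}

\begin{Remark}
The algorithm is not plain local SGD, and \cite{shen} counts one gradient evaluation per local step. For $K\ge3$ we can respect that budget by using $\lfloor K/3\rfloor$ of our steps, which changes $\Rc$ by a factor of at most $5$. For $K\in\{1,2\}$, our upper bound needs three evaluations per active client and round.
\end{Remark}

\subsection{Parallel and local updates: lower bound}

\begin{Theorem}\label{thm:low}
There is a universal $c>0$ with the following property. For all $L,\Delta>0$, $\sigma\ge0$, $K\ge1$, every schedule $\nb$ and every randomized algorithm, some problem with initial gap at most $\Delta$ satisfies Assumptions~\ref{as:smooth} and \ref{as:var} and has
\[
\E\norm{\nabla f(\hat x)}^2\ge c\,\Rc(\nb).
\]
Hence $\Ec(\nb)\asymp\Rc(\nb)$.
\end{Theorem}

\begin{Remark}
The hard problem builds on the dense weak hiding chain of Peng, Tang and Jia \cite{peng}, in which biased random signs conceal one direction per link. Gated chains and smooth noise cutoffs go back to \cite{carmon,arjevani}. We add links of unequal lengths fitted to the schedule, a weighted cutoff that controls the variance across these lengths, and a first link with linear noise that accounts for $I_0$.
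\end{Remark}

\begin{Remark}
In the hard problem, $\mathcal D$ is uniform on a finite dataset with repetitions, and the gradient noise is at most $\sigma$ for every sample. The proof of Theorem~\ref{thm:up} needs Assumption~\ref{as:smooth} only in mean square. The minimax rate is therefore the same under individual and mean-squared smoothness.
\end{Remark}

Two special cases make \eqref{eq:rate} easier to read. Define
\[
\Phi(n,T)=\min\left\{L\Delta,\ \frac{\sigma^2}{nKT}+\Big(\frac{L\Delta\sigma}{nKT}\Big)^{2/3}+\frac{L\Delta}{KT}+\min\Big\{\frac{L\Delta}{\sqrt K\,T},\Big(\frac{L\Delta\sigma}{KT}\Big)^{2/3}\Big\}\right\}.
\]

\begin{Corollary}\label{cor:explicit}
(i) Every schedule with $N\ge2n_{\max}>0$ satisfies
\[
\Ec(\nb)\lesssim\Big(\frac{L\Delta\sigma}{KN}\Big)^{2/3}+\frac{\sigma^2}{KN}+\frac{n_{\max}L\Delta}{\sqrt K\,N}.
\]
(ii) If $n_t=n\ge1$ for all $t$ and $T\ge2$, then $\Ec(\nb)\asymp\Phi(n,T)$.
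\end{Corollary}

Compared with Theorems~1 and 2 of \cite{shen}, part (i) replaces $n_{\min}T$ by $N$, raises the exponent from $1/2$ to $2/3$, and allows empty rounds. Part (ii) shows that the term $L\Delta/(\sqrt K\,T)$ in the upper bound of \cite{patel} is necessary unless a single client does better alone. A similar dichotomy is known for convex losses \cite{woodworth}.

\subsection{EH scheduler design}\label{sec:sched}

We now let the scheduler and the learning algorithm be designed together. The scheduler may use everything reported to the server, and may even know the future energy arrivals. The \emph{Greedy} scheduler activates every client that has energy.

\begin{Corollary}\label{cor:eh}
Let $\Lambda\ge1$ and $T\ge128\ln(2K)$. For every battery capacity $E_{\max}\in[1,\infty]$, the minimax error over all joint designs, with the expectation taken also over the arrivals, is $\asymp\Phi(\Lambda,T)$. It is attained with the Greedy scheduler.
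\end{Corollary}

The analysis in \cite{shen} recommends balancing the number of clients across rounds. Corollary~\ref{cor:eh} shows that, with Bernoulli arrivals and an optimal learning algorithm, balancing and larger batteries improve the worst-case error by at most a constant factor.

\section{A Worked Example}

For bursty schedules, timing has a polynomial effect. Take $K=1$, $L\Delta=1$ and $\sigma=h$, where $h\ge2$ is an integer. Consider $h^2$ \emph{burst} rounds with $h^6$ clients each and $h^4$ \emph{quiet} rounds with one client each.

\mypara{Interleaved order.}
Let each burst be followed by a run of $h^2$ quiet rounds, and take any partition. If some interval contains a burst before its last round, it has $\nu\ge h^6$. Then either the first entry of \eqref{eq:rate} is at most $h^{-4}$, or $A_\pi\ge h^3$. Otherwise $I_0\subseteq\{1\}$ and no interval meets two quiet runs. By subadditivity of the square root, each run contributes at least $h$ to $A_\pi$, so again $A_\pi\ge h^3$. Thus $\Ec\lesssim h^{-3}$.

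\mypara{Bursts first.}
Now place all bursts at the start. Take $I_0=\emptyset$, one interval for each burst, and one interval for all quiet rounds. Then $A_\pi\le3h^2$ and $B_\pi\le3h^4$, so $\Ec\gtrsim h^{-2}$. The minimax errors of the two orders differ by a factor $\Omega(T^{1/4})$.

\mypara{Comparison.}
On the interleaved schedule, the SGD rate $\sigma\sqrt{L\Delta/(n_{\min}T)}$ is of order $h^{-1}$. Theorem~5.1 of \cite{mvr} calls for at least $24L\Delta/\epsilon$ successive batches of size $\lceil6\sigma/\sqrt\epsilon\rceil$. For $\epsilon\le h^{-2}$ each batch needs its own burst, and there are only $h^2$ bursts. That guarantee therefore does not reach $h^{-2}$, whereas Theorem~\ref{thm:up} gives $O(h^{-3})$.

\section{Conclusions}

We have determined, up to universal constants, the minimax error of non-convex FL with smooth sample losses for every participation schedule and every number of local steps. The answer depends on when clients are available as well as on how many there are. The results concern IID data, known problem parameters and unrestricted dimension. We leave the corresponding characterization for non-IID clients open.

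\appendix

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

We may assume $\epsilon<2L\Delta$. We begin with a discrete square-function inequality of a classical type (compare \cite{dorronsoro}).

\begin{Lemma}\label{lem:square}
Let $(G_r)_{r\in\mathbb Z}$ be a sequence in a Hilbert space with finitely many nonzero increments. Then
\[
V:=\sum_{q\in\{1,2,4,\dots\}}\frac1q\sum_{p\in\mathbb Z}\norm{\delta_{q,p}G}^2\le30\sum_{r}\norm{G_r-G_{r-1}}^2 .
\]
\end{Lemma}

\begin{proof}
The sequence is bounded, and for large $q$ at most four of the $\delta_{q,p}G$ are nonzero. Hence $V<\infty$. Let $V_e$ be the part of $V$ with $p$ even, and let $W_q=q^{-1}\sum_p\norm{G_{pq}-G_{(p-1)q}}^2$. The parallelogram law gives
\[
W_q-W_{2q}=\frac1{2q}\sum_{p\text{ even}}\norm{\delta_{q,p}G}^2,
\]
so $V_e\le2W_1$. For the odd terms we use
\[
2\delta_{q,2p-1}G=\delta_{2q,p}G-\delta_{q,2p}G-\delta_{q,2p-2}G .
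\]
Minkowski's inequality with weights $1/q$ yields $\sqrt{V-V_e}\le\sqrt{V/2}+\sqrt{V_e}$. Squaring and solving for $\sqrt V$ gives $V\le(\sqrt2+\sqrt6)^2V_e\le30W_1$.
\end{proof}

\mypara{Step 1: the expansion.}
Fix $r$ and $q$, and write $z=r/q$, $i=i_q$, $e=e_q$. Define the linear extrapolations
\[
\ell_p=G_{pq}+(z-p)(G_{pq}-G_{(p-1)q}),\qquad P_q=\ell_{i-1}.
\]
Then $P_1=G_r$, and $P_Q$ equals the first two terms on the right of \eqref{eq:id}. Since $i_{2q}=e/2$,
\[
P_{2q}=G_{(e-2)q}+\tfrac12(z-e+2)(G_{(e-2)q}-G_{(e-4)q}).
\]
Subtraction gives
\[
\ell_p-\ell_{p-1}=(z-p+1)\,\delta_{q,p}G,\qquad \ell_{e-2}-P_{2q}=\tfrac12(z-e+2)\,\delta_{q,e-2}G.
\]
So the bracket in \eqref{eq:id} is $P_q-P_{2q}$, and the identity follows by telescoping.

We have $z\in[i-1,i+1)$ and $e\in\{i-1,i\}$. Hence $\theta\in[0,2)$, and every second difference has a coefficient in $[0,4]$. Moreover $\delta_{q,p}G$ occurs only if $p+1\le i_q\le p+3$. This holds for $3q$ values of $r$, the least of which is the deadline $(p+1)q-1$. Likewise $G_{pQ}$ occurs only if $r\ge(p+1)Q-1$.

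\mypara{Step 2: accuracy.}
Assign independent samples in advance to all jobs and moves. The iterates are then functions of these samples alone, and the schedule only decides when they are computed. List the items in this order: jobs with release index $0$, move $0$, jobs with release index $1$, move $1$, and so on. The inputs of each item are determined by earlier items. All second moments below are finite, by induction along the list.

The \emph{error} of a job is its result minus the same expression with $\nabla f$ in place of $\nabla l$. In the listed order these errors are martingale differences, so they are orthogonal. Applying \eqref{eq:id} to the sequence $\nabla f(x_r)$ shows that $g_r-\nabla f(x_r)$ is a linear combination of job errors with deterministic coefficients.

The jobs with $q=Q$ contribute at most $(3^2+2^2)\sigma^2/(kQ^2)\le13\sigma^2/S$ to $\E\norm{g_r-\nabla f(x_r)}^2$. This also covers the case where both terms use the initial job, whose total coefficient is then $1$.

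For the other jobs, regard $\mathbf G_r=\nabla l(x_r;\cdot)$ as an element of $L^2(\mathcal D;\mathbb R^d)$, with $x_r=x_R$ for $r>R$. Its increments satisfy $\norm{\mathbf G_{r+1}-\mathbf G_r}\le L\norm{x_{r+1}-x_r}$. Job $(q,p)$ has mean squared error at most $\E\norm{\delta_{q,p}\mathbf G}^2/(kq^2)$. It is used at most $3q$ times, with squared coefficient at most $16$. Put $U=\sum_{r<R}\sum_{s<k}\E\norm{v_{r,s}}^2$. We apply Lemma~\ref{lem:square} to each realization of $\mathbf G$, and use $\norm{x_{r+1}-x_r}^2\le k\eta^2\sum_{s<k}\norm{v_{r,s}}^2$. This gives
\begin{align*}
\sum_{r<R}\E\norm{g_r-\nabla f(x_r)}^2
&\le\frac{13R\sigma^2}{S}+\frac{48\cdot30\,L^2}{k}\sum_{r<R}\E\norm{x_{r+1}-x_r}^2\\
&\le\frac{13R\sigma^2}{S}+1440L^2\eta^2U .
\end{align*}

Within a move, the increments of $v_{r,s}-\nabla f(y_{r,s})$ are martingale differences with conditional second moment at most $L^2\eta^2\norm{v_{r,s}}^2$. Therefore
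\begin{equation}\label{eq:err}
\sum_{r<R}\sum_{s<k}\E\norm{v_{r,s}-\nabla f(y_{r,s})}^2\le\frac{13kR\sigma^2}{S}+1441kL^2\eta^2U .
\end{equation}
Smoothness of $f$ gives, for all $y$ and $v$,
\[
f(y-\eta v)\le f(y)-\frac\eta2\norm{\nabla f(y)}^2-\frac\eta2(1-L\eta)\norm v^2+\frac\eta2\norm{v-\nabla f(y)}^2 .
\]
Sum this over all $(r,s)$ and insert \eqref{eq:err}. The terms in $U$ can be dropped, since $1441kL^2\eta^2=1441/1600<39/40\le1-L\eta$. Thus, if all $R$ moves are completed,
\[
\E\norm{\nabla f(\hat x)}^2\le\frac{2\Delta}{\eta kR}+\frac{13\sigma^2}{S}\le\epsilon .
\]

\mypara{Step 3: a criterion for completion.}
Suppose only $R'\le R-1$ moves are complete after round $T$. Then $\sqrt k\,R'\le160L\Delta/\epsilon$. We will construct a partition with
\begin{equation}\label{eq:cert}
\frac{\sigma^2}{K\nu(I_0)}\ge\frac\epsilon{208},\qquad A_\pi\le\frac{642L\Delta}{\epsilon},\qquad B_\pi\le\frac{C_B\sqrt S\,L\Delta}{\epsilon},
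\end{equation}
where $C_B=642$ in single-client mode and $C_B=1282$ in pooled mode.

This is enough. If $S=1$, the mode is single-client, and $L\Delta/B_\pi\ge\epsilon/642$. If $S\ge2$, then $S\le52\sigma^2/\epsilon$, so
\[
(L\Delta\sigma/B_\pi)^{2/3}\ge(1282\sqrt{52})^{-2/3}\epsilon\ge\epsilon/441 .
\]
In both cases $\Rc(\nb)\ge\epsilon/642$, which contradicts $650\,\Rc(\nb)\le\epsilon$.

\mypara{Step 4: single-client mode.}
Let $T'$ be the number of nonempty rounds. Each completes at least $K/(4S)$ moves, so $KT'\le4SR'\le640\sqrt S\,L\Delta/\epsilon$. Take $I_0=\emptyset$ and make every round a separate interval. Then $A_\pi=1+\sqrt K\,T'$ and $B_\pi=1+KT'$. Since $K\ge S$ and $1<2L\Delta/\epsilon$, we obtain \eqref{eq:cert}.

\mypara{Step 5: pooled mode.}
Here $S\ge2$ and $KQ^2<4S\le208\sigma^2/\epsilon$. Let $t_0$ be the round in which the initial job finishes, or $t_0=T$ if it never does. Take $I_0=[1,t_0]$. Every client in a round before $t_0$ works on the initial job, so $\sum_{t<t_0}n_t\le Q^2-1$. Hence $\nu(I_0)\le Q^2$, which gives the first bound in \eqref{eq:cert}.

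Let $r_t$ be the number of moves completed before round $t$. Call round $t$ \emph{$\bar r$-busy} if some job with release index at most $r_t$ and deadline at most $\bar r$ is unfinished at the end of the round. In such a round, every client either makes a move or works on a job with deadline at most $\bar r$. Call round $t$ \emph{blocked} if it is $r_t$-busy. A blocked round contains no move.

A nonempty unblocked round $t>t_0$ either contains a move, or completes the last outstanding job with deadline at most $r_t$. The second case happens at most once for each value $r_t\in\{1,\dots,R'\}$, and never for $r_t=0$. So there are at most $2R'$ nonempty unblocked rounds after $t_0$.

We cover the blocked rounds after $t_0$ by disjoint intervals, working backwards. Let $b$ be the last blocked round not yet covered, and put $\bar r=r_b$. Let $[a,b]$ be the longest interval of $\bar r$-busy rounds ending at $b$. Round $t_0$ is not $\bar r$-busy, since $r_{t_0}=0$ and the initial job finishes in that round. Hence $a>t_0$. Put $D=r_b-r_{a-1}$.

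Round $a-1$ is not $\bar r$-busy. So every job with deadline at most $r_b$ that is unfinished after round $a-1$ has release index greater than $r_{a-1}$. At least one such job exists, so $D\ge1$. It follows that every task performed in $[a,b]$ belongs to a job $(q,p)$ with
\[
[pq,(p+1)q-1]\subseteq[r_{a-1}+1,\,r_b].
\]
There are at most $D/q$ such jobs for each $q\le\min\{D,Q\}$, and none for larger $q$. Each has $q^2$ tasks. The interval $[a,b]$ also contains at most $D$ moves. Consequently
\[
\nu([a,b])\le\sum_{t=a}^bn_t\le D+D\sum_{q\le\min\{D,Q\}}q\le2D\min\{D,Q\}.
\]
The next interval ends no later than $a-1$, so the values $D$ of all the intervals sum to at most $R'$.

Make every remaining round after $t_0$ a separate interval. Each has $\nu\le1$, and at most $2R'$ of them have $\nu=1$. Then
\[
A_\pi\le1+(2+\sqrt2)\sqrt K\,R',\qquad B_\pi\le1+4KQR' .
\]
Since $\sqrt K\,R'\le160L\Delta/\epsilon$, $\sqrt K\,Q\le2\sqrt S$ and $1<2L\Delta/\epsilon$, this proves \eqref{eq:cert} and the theorem. \qed

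\section{Proof of Theorem~\ref{thm:low}}

By translation we take $x_0=0$. The letter $C$ denotes universal constants. Write $\Rc=\Rc(\nb)$, fix a maximizing partition $\pi$, and put $m=\lfloor\sigma^2/\Rc\rfloor$. Each of the three entries in \eqref{eq:rate} is at least $\Rc$, and one of the two summands in the last entry is at least $\Rc/2$. Therefore
\begin{equation}\label{eq:part}
K\nu(I_0)\le m,\qquad A_\pi\le\frac{L\Delta}{\Rc},\qquad \frac{B_\pi}{\sqrt{m+1}}\le\frac{3L\Delta}{\Rc}.
\end{equation}

\mypara{Step 1: dividing time into stages.}
A \emph{slot} $(t,s)$, with $n_t\ge1$ and $1\le s\le K$, consists of the $s$-th local steps of all clients in round $t$. The \emph{ancestors} of a step are all steps of earlier rounds and the earlier steps of the same client in its round. A query depends only on the algorithm's random seed and on the answers to its ancestors.

Stage $0$ consists of the slots of $I_0$, and we set $m_0=m$. In each later interval $I$ of $\pi$, give slot $(t,s)$ weight $1$ if $t$ is the last round of $I$, and weight $n_t$ otherwise. The total weight is $K\nu(I)$. Scan these slots in order, and close a stage whenever its weight reaches or exceeds $m+1$. Any leftover slots of $I$ form one more stage.

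Number the resulting stages $1,\dots,J-1$ in time order. Let $m_j$ be the weight of stage $j$ without its last slot, so $m_j\le m$. Treat the output $\hat x$ as a final stage $J$, with $m_J=0$. For every $j\ge0$, a step in stage $j$ has at most $m_j$ ancestors in that stage.

An interval $I$ contains at most $K\nu(I)/(m+1)$ closed stages, and its leftover stage has $m_j+1\le K\nu(I)$. By \eqref{eq:part},
\[
\sum_{j=1}^J\sqrt{m_j+1}\le A_\pi+\frac{B_\pi}{\sqrt{m+1}}\le\frac{4L\Delta}{\Rc}.
\]
Let $b_j=\max\{1,\lceil32\sqrt{m_j}\rceil\}$ for $0\le j\le J$. Define the link lengths
\[
w_j=\max_{1\le i\le J}2^{-|i-j|}b_i\quad(1\le j\le J),\qquad w_0=w_1,\qquad W=\max_jw_j .
\]
Adjacent lengths differ by a factor of at most $2$, and $w_j\ge b_j\ge1$ for $j\ge1$. Also
\begin{equation}\label{eq:w}
\sum_{j=1}^Jw_j\le3\sum_{j=1}^Jb_j\le\frac{396L\Delta}{\Rc}.
\end{equation}

\mypara{Step 2: the losses.}
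Write $x=(x^0,\dots,x^J)$ with blocks in $\mathbb R^{d_0}$, where $d_0$ is chosen below. Let $u_0,\dots,u_J$ be independent and uniform on $\Omega=\{\pm d_0^{-1/2}\}^{d_0}$. They index the problem. Put $\kappa_0=b_0$ and $\kappa_j=w_j$ for $j\ge1$. Given $u$, a sample $\xi=(\xi_0,\dots,\xi_J)\in\Omega^{J+1}$ has independent coordinates, with $\E\xi_j=u_j/\kappa_j$. All its probabilities are rational, so its law is uniform on a finite multiset. The vectors $\zeta_j=\kappa_j\xi_j-u_j$ have mean zero and norm at most $2\kappa_j$.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Since $\psi\ge0$ and $\psi''$ is bounded, $(\psi')^2\le C\psi$. Let $\rho(y)=y/\sqrt{1+\norm y^2}$, and define
\[
\rho_j=\rho(x^j/w_j),\qquad a_j=\ip{u_j}{\rho_j},\qquad s_j=\frac1{W^2}\sum_{i\ge j}w_i^2\psi(a_i),\qquad \chi_j=1-\psi(s_j).
\]
For $j\ge1$ let $Z_j=w_j\psi(a_{j-1})\ip{\zeta_j}{\rho_j}$. The unscaled objective and sample loss are
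\begin{align*}
F(x)&=\sum_{j=0}^J\frac{\norm{x^j}^2}{2w_j}-\ip{u_0}{x^0}-\sum_{j=1}^Jw_j\psi(a_{j-1})(1+a_j),\\
l(x;\xi)&=F(x)-\ip{\zeta_0}{x^0}-\sum_{j=1}^J\chi_jZ_j .
\end{align*}
The noise terms are linear in $\zeta$, so $\E_\xi l=F$ and $\E_\xi\nabla l=\nabla F$.

\begin{Lemma}\label{lem:hard}
For all $u$, all $x$ and all $\xi$ in the support:
\begin{enumerate}
\item[(a)] $F(0)-\inf F\le3\sum_{j\ge1}w_j$;
\item[(b)] $\norm{\nabla^2l(x;\xi)}\le C$ and $\norm{\nabla l(x;\xi)-\nabla F(x)}^2\le Cm$;
\item[(c)] if $a_J<1/4$, then $\norm{\nabla F(x)}\ge1/5$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) We have $F(0)=0$ and $F\ge-w_0/2-2\sum_{j\ge1}w_j$, with $w_0=w_1$.

(b) The map $\rho$ and its first two derivatives are bounded independently of the dimension. Hence, for any fixed vector $z$, the function $\ip z{\rho_j}$ has value, gradient and Hessian bounded by $\norm z$, $\norm z/w_j$ and $C\norm z/w_j^2$. Adjacent lengths are comparable, so each link of $F$ has Hessian norm at most $C/w_j\le C$. Each block occurs in at most two links, so $\norm{\nabla^2F}\le C$. The same bounds, with $(\psi')^2\le C\psi$, give
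\[
|Z_j|\le2w_j^2\psi(a_{j-1}),\qquad \norm{\nabla Z_j}^2\le Cw_j^2\psi(a_{j-1}),\qquad \norm{\nabla^2Z_j}\le C .
\]

Fix $x$ and let $\mathcal A=\{j\ge1:s_j<1\}$. For $j\notin\mathcal A$, the factor $\chi_j$ vanishes near $x$. If $\mathcal A$ is nonempty, with least element $j_0$, then
\[
\sum_{j\in\mathcal A}w_j^2\psi(a_{j-1})\le W^2+4\sum_{i\ge j_0}w_i^2\psi(a_i)\le5W^2 .
\]
Thus $\sum_{\mathcal A}|Z_j|\le CW^2$ and $\sum_{\mathcal A}\norm{\nabla Z_j}^2\le CW^2$.

The summands of $s_j$ depend on different blocks. Therefore
\[
\norm{\nabla s_j}^2\le W^{-4}\sum_{i\ge j}w_i^2\psi'(a_i)^2\le Cs_j/W^2,\qquad \norm{\nabla^2s_j}\le C/W^2 .
\]
For $j\in\mathcal A$ this gives $\norm{\nabla\chi_j}\le C/W$ and $\norm{\nabla^2\chi_j}\le C/W^2$.

Put $Z=\sum_j\chi_jZ_j$. Since $Z_j$ depends only on blocks $j-1$ and $j$,
\[
\norm{\nabla Z}\le\Big(2\sum_{\mathcal A}\norm{\nabla Z_j}^2\Big)^{1/2}+\frac CW\sum_{\mathcal A}|Z_j|\le CW .
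\]
For a unit vector $v$, let $\omega_j^2=\norm{v^{j-1}}^2+\norm{v^j}^2$, so that $\sum_j\omega_j^2\le2$. The product rule and Cauchy--Schwarz give
\[
|v^\top\nabla^2Z\,v|\le C\sum_{\mathcal A}\omega_j^2+\frac CW\sum_{\mathcal A}\omega_j\norm{\nabla Z_j}+\frac C{W^2}\sum_{\mathcal A}|Z_j|\le C .
\]
This proves the Hessian bound. The gradient noise is at most $2b_0+CW$, which is at most $C\sqrt m$ if $m\ge1$. If $m=0$, all $\kappa_j$ equal $1$, so $\xi_j=u_j$ and the noise is zero.

(c) Let $j$ be the first index with $a_j<1/4$. Write $y=x^j/w_j$, $\beta=\sqrt{1+\norm y^2}\ge1$, $a=a_j$ and $v=\rho_j-u_j$. Then $\norm v\le2$. From $D\rho(y)=(I-\rho_j\rho_j^\top)/\beta$ we get
\[
\ip yv=\beta(1-a)-\frac1\beta,\qquad -\ip{D\rho(y)u_j}{v}=\frac{1-a^2-a/\beta^2}{\beta}\ge0 .
\]
If $j\ge1$, then $\psi(a_{j-1})=1$. Since $\psi'\ge0$ and all $a_i>-1$, the $j$-th block of $\nabla F$ is $y-\alpha D\rho(y)u_j$ for some $\alpha\ge1$. Its inner product with $v$ is at least
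\[
\beta(1-a)-a^2/\beta-a/\beta^3\ge1-a-a^2-\max\{a,0\}\ge7/16 .
\]
If $j=0$, the block is $y-u_0-\alpha D\rho(y)u_0$ for some $\alpha\ge0$. Its inner product with $v$ is at least $\beta(1-a)-1/\beta+1-a\ge1-2a\ge1/2$. In both cases the block has norm at least $7/32>1/5$.
\end{proof}

\mypara{Step 3: one hidden direction.}

\begin{Lemma}\label{lem:hide}
Let $u$ be uniform on $\Omega$, let $n\ge0$ be an integer, and let $\kappa\ge\max\{1,32\sqrt n\}$. Given $u$, let $X_1,\dots,X_n\in\Omega$ be independent, with independent coordinates and mean $u/\kappa$. Let $Y$ be a function of $X_1,\dots,X_n$ and of randomness independent of $(u,X_1,\dots,X_n)$, with $\norm Y\le1$. Then $\Pr(\ip uY\ge1/8)\le768/d_0$.
\end{Lemma}

\begin{proof}
Let $\mu=\E[u\mid X_1,\dots,X_n]$. If $n=0$, then $\mu=0$. Otherwise let $\Sigma_i$ be the sum of the $n$ observed signs in coordinate $i$. Bayes' rule gives
\[
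\sqrt{d_0}\,\mu_i=\tanh\big(\Sigma_i\operatorname{artanh}(1/\kappa)\big).
\]
We have $\E\Sigma_i^2\le n+n^2/\kappa^2$ and $\operatorname{artanh}(1/\kappa)\le1.01/\kappa$. Hence $\E[d_0\mu_i^2]\le2n/\kappa^2\le2^{-9}$. The variables $d_0\mu_i^2$ are independent and lie in $[0,1]$, so Chebyshev's inequality gives $\Pr(\norm\mu>1/16)\le512/d_0$.

Given the observations and the extra randomness, the coordinates of $u-\mu$ are independent and centered, with variance at most $1/d_0$. So $\Pr(\ip{u-\mu}Y\ge1/16)\le256/d_0$. Adding the two probabilities proves the lemma.
\end{proof}

\mypara{Step 4: at most one link per stage.}
Let $l^{[j]}$ be obtained from $l$ by replacing $\psi(a_i)$ with $0$ for every $i\ge j$, including inside the sums $s_1,\dots,s_J$. If $a_i<1/8$ for all $i\ge j$ at some point, then $l=l^{[j]}$ near that point.

In $l^{[j]}$ the links beyond $j$ vanish and $\chi_j=1$. For $j\ge1$, the terms involving $u_j$ combine into
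\[
-w_j\psi(a_{j-1})\big(1+\kappa_j\ip{\xi_j}{\rho_j}\big).
\]
For $j=0$ they combine into $-\kappa_0\ip{\xi_0}{x^0}$. Thus $l^{[j]}$ depends only on $u_0,\dots,u_{j-1}$ and $\xi_0,\dots,\xi_j$.

Represent the samples by an infinite list that is IID given $u$, and let each step name one entry. This covers both fresh and reused samples. Consider the \emph{surrogate run}, in which the queries of stage $j$ are answered using $l^{[j]}$.

Fix a query of stage $j$ in this run, or the output if $j=J$. Let $\mathcal H$ consist of the algorithm's seed, the vectors $u_0,\dots,u_{j-1}$, and blocks $0,\dots,j-1$ of all samples. Then $\mathcal H$ is independent of the remaining directions and sample blocks taken together. The query point can be computed from $\mathcal H$ by simulating its ancestors. This requires reading block $j$ of at most $m_j$ adaptively chosen samples.

Pad the reads to exactly $m_j$ distinct samples. Given $u_j$, $\mathcal H$ and the previous reads, each newly read block has the law of $\xi_j$ given $u_j$. The blocks read are therefore IID given $u_j$ and, jointly with $u_j$, independent of $\mathcal H$. Since $\kappa_j\ge b_j$, Lemma~\ref{lem:hide} with $Y=\rho_j$ gives $\Pr(a_j\ge1/8)\le768/d_0$ at this point. For $i>j$ the point is independent of $u_i$, and the case $n=0$ of the lemma gives the same bound for $a_i$.

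There are at most $3KN+1$ points, including the output. Choose $d_0=1536(3KN+1)(J+1)$. With probability at least $1/2$, every point of every stage $j$ has $a_i<1/8$ for all $i\ge j$. On this event the true run equals the surrogate run, by induction over the slots. The output then has $a_J<1/8$. By Lemma~\ref{lem:hard}(c), $\E\norm{\nabla F(\hat x)}^2\ge1/50$ on average over $u$, and hence for some fixed $u$.

\mypara{Step 5: scaling.}
Let $C_1$ be the Hessian bound in Lemma~\ref{lem:hard}(b), and use the losses
\[
\tilde l(x;\xi)=\frac{C_1\gamma^2}{L}\;l\Big(\frac{Lx}{C_1\gamma};\xi\Big),\qquad \gamma^2=c_1\Rc .
\]
They are $L$-smooth. By Lemma~\ref{lem:hard} and \eqref{eq:w}, the initial gap is at most $1188\,C_1c_1\Delta$, and the squared gradient noise is at most $C\gamma^2m\le Cc_1\sigma^2$. For a small universal $c_1$, the problem is admissible. Any algorithm for $\tilde l$ yields one for $l$ by rescaling, and gradients scale by $\gamma$. Step~4 therefore gives error at least $c_1\Rc/50$. \qed

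\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
By the two theorems it suffices to estimate $\Rc$.

(i) Every interval satisfies $\sum_{t\in I}n_t\le\nu(I)+n_{\max}\mathbf 1\{\nu(I)\ge1\}$. So every partition satisfies
\[
N/2\le N-n_{\max}\le\nu(I_0)+B_\pi/K+n_{\max}A_\pi/\sqrt K .
\]
One of the three terms on the right is at least $N/6$. The corresponding entry of \eqref{eq:rate} gives the claim.

(ii) For the upper bound, recall that $\Rc\le L\Delta$, and note that $\nu(I)\ge n|I|/2$ whenever $|I|\ge2$. Every partition falls into at least one of three cases.
\begin{itemize}
\item $|I_0|>T/2$. Then $\nu(I_0)\ge nT/4$.
\item At least $T/4$ rounds lie in later intervals of length at least two. Then $B_\pi\ge nKT/8$.
\item At least $T/4$ later intervals are single rounds. Then $A_\pi\ge\sqrt K\,T/4$ and $B_\pi\ge KT/4$.
\end{itemize}
In each case the minimum in \eqref{eq:rate} is $\lesssim\Phi(n,T)$.

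For the lower bound, put $X=nKT$. The partition with $I_0=[1,T]$ gives $\Rc\ge\min\{\sigma^2/X,L\Delta\}$. The partition with $I_0=\emptyset$ and $I_1=[1,T]$ gives $\Rc\gtrsim\min\{L\Delta/\sqrt X,(L\Delta\sigma/X)^{2/3}\}$. Since
\[
(L\Delta\sigma/X)^{2/3}=(L\Delta/\sqrt X)^{2/3}(\sigma^2/X)^{1/3}\le\max\{L\Delta/\sqrt X,\ \sigma^2/X\},
\]
these two bounds account for the first two summands of $\Phi$, truncated at $L\Delta$. The partition into single rounds with $I_0=\emptyset$ accounts for the last two.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eh}]
Under Greedy, $n_t=\sum_iH_i(t-1)$. These variables are IID, with mean $\Lambda$ and second moment at most $\Lambda+\Lambda^2$. The Paley--Zygmund inequality gives $\Pr(n_t\ge\Lambda/2)\ge1/8$. By a Chernoff bound, with probability at least $1-e^{-T/64}$ there are at least $\lceil T/16\rceil\ge2$ rounds with at least $\lceil\Lambda/2\rceil$ clients.

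Run the algorithm for this constant schedule on those rounds, ignoring surplus clients, and return $x_0$ if there are too few of them. By Corollary~\ref{cor:explicit}(ii), the error is at most $C\Phi(\Lambda,T)+2L\Delta e^{-T/64}$. The assumption on $T$ makes the second term at most $128L\Delta/(KT)\le128\,\Phi(\Lambda,T)$.

Conversely, any joint design can be simulated on the constant schedule $n_t=M$, with the arrivals treated as internal randomness. Its worst-case error is therefore $\gtrsim\Phi(M,T)$. Next, by Markov's inequality, with probability at least $1/2$ at most $2\Lambda T$ units arrive in rounds $0,\dots,T-1$. This event is independent of the samples. Conditioned on it, the design is a randomized algorithm that one client can simulate in $\lfloor2\Lambda T\rfloor$ rounds. So its worst-case error is also $\gtrsim\Phi(1,\lfloor2\Lambda T\rfloor)$. After truncation at $L\Delta$, the first bound dominates the last two summands of $\Phi(\Lambda,T)$ up to a constant, and the second dominates the first two.
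\end{proof}

\end{document}
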